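# Timed I/O Automata: Local Conditions for Time Divergence That Cannot Be Weakened

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel composition of timed I/O implementations can stop time although no component does so on its own. We ask which conditions on individual implementation automata exclude this in every network, whatever the wiring. For each $m\ge2$ we give such a condition: on a cycle that takes no time, every stretch with $m$ occurrences of an output contains $m$ occurrences of a single input. The condition is preserved by composition and by refinement over the same alphabet, and checking it is PSPACE-complete. It cannot be weakened, since admitting any further implementation automaton allows a network that stops time. Different $m$ give incomparable conditions, so there is no weakest one.

When components may start in any of their reachable states, we show that a generalization of the condition is necessary as well as sufficient, for every library of implementation automata. In that setting, the maximal safe libraries containing all frequency dividers correspond to the nonzero profinite integers, and safety of a finite library together with the dividers is decidable.

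## 1 Introduction

A library of components is most useful when its members can be checked once and then connected freely. The specification theory of Timed I/O Automata, introduced by David et al. [2] and revised by Goorden et al. [1], supports this style of design with refinement, conjunction, parallel composition and quotient. It leaves out one property: a network of implementations may perform infinitely many actions in finite time. Goorden et al. observe that this depends on the environment of a component, and they ask whether time divergence can be treated compositionally.

Sufficient conditions are well known. Strong non-Zenoness [4] makes every cycle take time. The progressive automata of Kaynar et al. [5] produce only finitely many outputs in finite time, whatever their inputs. Receptiveness [6, 7] asks for a strategy with a similar property, and Bourke et al. [8] use Büchi games to enforce liveness in the present theory. Strong non-Zenoness and progressiveness both reject every component that can keep answering inputs instantaneously. Gómez and Bowman [9] obtain finer results by examining how loops synchronize in a given network, and Ouaknine et al. [10] give a static livelock analysis for given CSP terms. For a family of networks the picture is less encouraging: livelock freedom of unidirectional rings of all sizes is undecidable [11].

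We ask how much a condition on single components can admit, if it has to work for every wiring. Call a library of implementation automata *safe* if no network of renamed copies of its members can stop time on its own. Call it *strongly safe* if this remains true when each copy starts in any of its reachable states. What do the maximal safe libraries look like? To our knowledge this question has not been studied.

*The window condition.* For each $m\ge2$ we define a strongly safe library $\mathcal W_m$ that strictly contains the progressive implementation automata (Theorem 1). Membership is PSPACE-complete (Theorem 2). Each $\mathcal W_m$ is a maximal safe library, and no two coincide (Theorem 3).

*Completeness.* Letting the window size depend on how often an action occurs gives a criterion that is necessary and sufficient for strong safety of an arbitrary library (Theorem 4). The criterion mentions only the cycles of individual members. When it fails, we construct a network that stops time by a compactness argument on finite subsets of the circle.

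*Dividers.* Comparing the frequencies of actions is a familiar idea, from the balance equations of synchronous data flow [12] and from small-gain theorems [13]. Any criterion that accepts all components of gain below one accepts the frequency dividers. We determine all maximal strongly safe libraries containing the dividers (Theorem 5). We also decide whether a finite library together with the dividers is strongly safe (Theorem 6).

*Structure of the paper.* Section 2 gives an example and Section 3 fixes the model. Section 4 treats the window condition, Section 5 completeness, and Section 6 dividers. Section 7 concludes. Three routine proofs are in Appendix A.

## 2 Motivating Example

A university has a grants **Office** with inputs $r_1,r_2,r_3$, the requests of three departments, and one output $c$, a coin. As soon as some department has asked twice since the last coin, the Office pays and forgets all requests.

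The Office is not progressive. It can even pay more often than any department asks, since it can repeat
$$r_1\,r_1\,c\;\,r_2\,r_2\,c\;\,r_3\,r_3\,c \tag{1}$$
without letting time pass. Nevertheless, no network of Offices can stop time on its own, however coins are wired to requests. Between two occurrences of any output lie two occurrences of another action, so a run of outputs only could have no closest pair of equal actions.

A **Department** holds between 0 and 12 credits, initially 6. It gains two credits for each coin it sees. Whenever it has at least three credits, it spends three on a request at once. No network of Departments can stop time either. On a cycle, each Department outputs less often than it receives input, so there could be no most frequent action.

Now connect one Office to three Departments. The word (1) is a run of this closed network that takes no time and returns every component to its initial state. Thus two safe libraries have an unsafe union, and a local condition for time divergence must reject one of the two components. Section 4 develops the argument for the Office, and Section 6 the argument for the Department.

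## 3 Implementations and time divergence

We recall the model of [1]. A *Timed I/O Automaton* (TIOA) is a timed automaton [3] whose finite alphabet is partitioned into inputs and outputs. Guards and invariants are Boolean combinations of comparisons between a clock and a natural number. A state consists of a location and a clock valuation that satisfies its invariant.

**Definition 1.** A *specification automaton* is a deterministic TIOA in which every input is enabled in every state. It is an *implementation automaton* if every state also satisfies:

- **[output urgency]** if an output is enabled, then no positive delay is possible;
- **[independent progress]** either all delays are possible, or some delay leads to a state with an enabled output.

Automata with disjoint outputs and disjoint clocks can be composed in parallel. Delays are taken by all components, and an action is taken jointly by all components that have it in their alphabet. The outputs of the composition are the outputs of the components, and its other actions are inputs. About refinement we need only the following. If $P\le S$ and the two have the same inputs and outputs, then every timed trace of $P$ is a trace of $S$.

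A run is *Zeno* if it has infinitely many actions and finite duration. No component can prevent its environment from sending infinitely many inputs in finite time, so we consider only Zeno runs that the system sustains by itself.

**Definition 2.** A *library* $\mathcal L$ is a class of implementation automata. A *copy* of an automaton arises by injective renaming of its actions and clocks. A *network over* $\mathcal L$ is a parallel composition of finitely many copies of members of $\mathcal L$. It *stops time* from a state if it has a Zeno run from that state with only finitely many inputs.

The library is *safe* if no network over it stops time from its initial state. It is *strongly safe* if no network over it stops time from a state in which each copy is in one of its own reachable states.

In particular, a closed network over a safe library has no Zeno run at all.

We write $|u|_a$ for the number of occurrences of the letter $a$ in the word $u$.

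**Definition 3.** A *cycle* at a state $q$ is a nonempty word of actions that leads from $q$ to $q$ without delay. A *loop* of an automaton is a cycle at a reachable state. For $m\ge1$, an *$(a,m)$-window* of a word $u$ is a factor of $u^\omega$ that begins and ends with $a$ and contains $a$ exactly $m$ times.

Powers and cyclic shifts of a loop are loops, and they have the same windows. If each copy in a network is in a reachable state, then a cycle of the network projects on each copy to a loop or to the empty word.

**Lemma 1.** *A network stops time from a state $q$ iff some state reachable from $q$ has a cycle consisting of outputs only.*

**Lemma 2.** *The loops of a TIOA are the labels of the nonempty closed paths of action edges in the reachable part of its region graph. In particular, they form an effectively regular language.*

Both lemmas are proved in Appendix A. The next construction turns words into components.

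**Definition 4.** Let $y$ and $z$ be words over an alphabet of inputs and outputs, with $z$ nonempty. The *follower* $F(y,z)$ has one location for each position of $yz$, and a sink.

- It starts at the first position. The letter at each position leads to the next position, and the last letter leads back to the beginning of $z$.
- All other inputs lead to the sink, which has no outputs and loops on all inputs.
- There is one clock $x$, which every edge resets. Positions that carry an output have the invariant $x\le0$, and the other locations have no invariant.

A follower is an implementation automaton. Every loop of $F(y,z)$ that contains an output is a cyclic shift of a power of $z$.

## 4 The window condition

**Definition 5.** Let $m\ge1$. A specification automaton satisfies the *$m$-window condition* if, for every loop $u$ and every output $o$, each $(o,m)$-window of $u$ contains some input at least $m$ times. The library $\mathcal W_m$ consists of the implementation automata that satisfy it.

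For $m=1$ the condition says that no loop contains an output. Hence $\mathcal W_1$ contains every progressive implementation automaton, and $\mathcal W_1\subseteq\mathcal W_m$ for all $m$. The Office belongs to $\mathcal W_2\setminus\mathcal W_1$.

**Theorem 1.** *Let $m\ge1$.*

1. *A parallel composition of specification automata that satisfy the $m$-window condition also satisfies it.*
2. *Let $P\le S$ be specification automata with the same inputs and outputs. If $S$ satisfies the condition, then so does $P$.*
3. *The library $\mathcal W_m$ is strongly safe.*

*Proof.* 1. Let $z$ be a cycle of the composition at a tuple of reachable states, and let $w$ be an $(o,m)$-window of $z$. Let $w'$ be a shortest factor of $w$ in which some action occurs $m$ times, and call this action $a$. Then $w'$ is an $(a,m)$-window.

Suppose that $a$ is an output of some component. The projection of $w'$ on that component is an $(a,m)$-window of one of its loops. So $w'$ contains an action $i\ne a$ at least $m$ times. This remains true after deleting the first letter of $w'$, which contradicts minimality. Therefore $a$ is an input of the composition.

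2. Let the timed trace $y$ lead $P$ to a state with a cycle $u$. All words $yu^j$ are traces of $S$. The states of $S$ that they reach differ only in the location and in which clocks have been set to zero, so two of them coincide. Hence a power of $u$ is a loop of $S$, and it has the same windows as $u$.

3. By the argument for item 1, every cycle at a tuple of reachable states that contains an output also contains an input of the network. Apply Lemma 1. ∎

Item 2 allows the condition to be checked on specifications, before the components are implemented.

**Theorem 2.** *Deciding whether a specification automaton satisfies the $m$-window condition is in PSPACE, with $m$ given in binary. For each fixed $m$ it is PSPACE-hard, already for implementation automata.*

The proof is in Appendix A. We now show that for $m\ge2$ nothing can be added to $\mathcal W_m$.

**Theorem 3.** *Let $m\ge2$. For every implementation automaton $P\notin\mathcal W_m$, the library $\mathcal W_m\cup\{P\}$ is not safe. Moreover, the libraries $\mathcal W_2,\mathcal W_3,\dots$ are pairwise incomparable. In particular, there is no greatest safe library.*

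The second claim rests on a lemma that is used again in Section 6.

**Lemma 3.** *Let $0<k<p$ and $0\le k'<p$ with $k\neq k'$. There is a word $u$ over one output $o$ and several inputs, in which every letter occurs exactly $p$ times, such that:*

- *every $(o,k+1)$-window contains some input $k+1$ times;*
- *some $(o,k'+1)$-window contains every input at most $k'$ times.*

*Proof.* Take one input $i_h$ for each function $h:\mathbb Z/p\to\{0,1\}$ with $h(k')\le h(0)$. Number the occurrences of $o$ by $\mathbb Z/p$. Between occurrences $t$ and $t+1$, put $1+h(t+1)-h(t)$ letters $i_h$ for each $h$. Each $i_h$ then occurs $p$ times.

The $(o,j+1)$-window starting at $t$ contains $i_h$ exactly $j+h(t+j)-h(t)$ times. For $j=k'$ and $t=0$ this is at most $k'$.

For $j=k$ and a given $t$, we need an admissible $h$ with $h(t)=0$ and $h(t+k)=1$. If $t+k\ne k'$ in $\mathbb Z/p$, take the indicator function of $t+k$. Otherwise $t\neq0$, and we take the function that vanishes only at $t$. ∎

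*Proof of Theorem 3.* Some loop $u$ of $P$ has an $(o,m)$-window $w$, for an output $o$, in which every input occurs fewer than $m$ times. After passing to a cyclic shift of a power, we may write $u=w\,a_1\cdots a_r$ with letters $a_j$. We divide $u$ into *steps*: step $0$ is the whole of $w$, and step $j\ge1$ is the letter $a_j$.

Take copies $P_0,\dots,P_r,P'_0,\dots,P'_r$ of $P$ with pairwise disjoint alphabets. We define a word $z$ consisting of rounds $t=0,\dots,r$. In round $t$, the copies $P_j$ and $P'_j$ each perform step $(t+j)\bmod(r+1)$. Exactly two copies perform step $0$ in a round. The unprimed one goes first, the primed one goes last, and the others go in between.

In $z^\omega$, between any two consecutive steps of a copy, another copy performs the whole of $w$. Indeed, the last step of a round and the first step of the next round are both instances of $w$. They belong to different copies, so at least one of them lies strictly between the two given steps.

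Let $i$ be an input of one of the copies. No single step contains $i$ as many as $m$ times, by the choice of $w$ and because $m\ge2$. Consequently:

> (∗) Every $(i,m)$-window of $z$ contains some output of a copy at least $m$ times.

Next we bring the copies into position. Take a run of $P$ from its initial state to a state with the cycle $u$. Let all copies follow it in lockstep, sharing each delay and performing each action one after another. Then let $P_j$ and $P'_j$ perform steps $0,\dots,j-1$ without delay. In the resulting timed trace, insert a fresh action $\mathit{go}$ after each positive delay. Let $y$ be its sequence of actions.

Let $E=F(y,z)$, where the outputs of $E$ are the inputs of the copies, and the inputs of $E$ are $\mathit{go}$ and the outputs of the copies. By (∗), $E\in\mathcal W_m$.

The network formed by $E$ and the copies has $\mathit{go}$ as its only input. It can perform the timed trace above, because every positive delay occurs while $E$ waits for $\mathit{go}$. It can then repeat $z$ forever without delay. So it stops time from its initial state.

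Finally, let $m'\ge1$ differ from $m$. Apply Lemma 3 with $k=m-1$, $k'=m'-1$ and $p=m+m'$. The follower $F(\varepsilon,u)$ of the resulting word lies in $\mathcal W_m\setminus\mathcal W_{m'}$. ∎

## 5 Certificates and completeness

The argument for the Office compares windows, and the argument for the Department compares frequencies. We combine the two by letting the window size depend on the frequency.

**Definition 6.** A *rule* of a library $\mathcal L$ is a pair $(u,o)$, where $u$ is a loop of a member and $o$ is an output that occurs in $u$. Let $X$ be a finite nonempty set of positive integers. The rule is *over $X$* if $|u|_o\in X$ and $|u|_i\in X$ for every input $i$ that occurs in $u$.

A *certificate for $X$* is a function $\mu:X\to\{2,3,\dots\}\cup\{\infty\}$, not identically $\infty$, with the following property. For every rule $(u,o)$ over $X$ with $m=\mu(|u|_o)$ finite, each $(o,m)$-window of $u$ contains some input $i$ at least $\mu(|u|_i)$ times.

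A given $\mu$ is checked on each member separately. For $m\geq 2$, the constant function $m$ is a certificate of $\mathcal W_m$ for every $X$.

**Theorem 4.** *A library is strongly safe iff it has a certificate for every finite nonempty set $X$ of positive integers.*

Necessity takes three lemmas. For these, fix a library and a set $X$ that has no certificate.

Define sets $G_0\subseteq G_1\subseteq\cdots$ as follows. Let $G_0=X\times\{0,1\}$. For $t\ge1$, a *$t$-witness* for a pair $(n,m)$ is a rule $(u,o)$ over $X$ with $|u|_o=n$, together with an $(o,m)$-window $w$ of $u$, such that
$$(|u|_i,\,|w|_i)\in G_{t-1}\quad\text{for every input $i$ that occurs in $u$.}$$
Let $G_t$ consist of $G_{t-1}$ and all pairs that have a $t$-witness.

**Lemma 4.** *There is $d\ge1$ with $(n,n)\in G_d$ for all $n\in X$. Moreover, for $t\ge1$, every $(n,m)\in G_t$ with $m\ge1$ has a $t$-witness.*

*Proof.* Let $G=\bigcup_tG_t$. Let $\mu(n)$ be the least $m$ with $(n,m)\notin G$, or $\infty$ if there is none. Then $\mu(n)\ge2$.

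Consider a rule over $X$ with $|u|_o=n$ and $\mu(n)$ finite, and an $(o,\mu(n))$-window $w$. They form a $t$-witness for no $t$. As there are finitely many inputs, some input $i$ has $(|u|_i,|w|_i)\notin G$, and so $|w|_i\ge\mu(|u|_i)$. Thus $\mu$ would be a certificate unless it is identically $\infty$. Hence $G=X\times\mathbb N$, which gives $d$.

The second claim holds by definition for $m\ge2$. For $m=1$, a rule over $X$ with $|u|_o=n$ exists because $(n,2)\in G$, and we take the window consisting of one letter $o$. ∎

Fix a $t$-witness for each $(n,m)\in G_t$ with $1\le t\le d$ and $1\le m\le n$. These are finitely many choices. Let $L$ bound the lengths of their loops.

We picture one period of a network cycle as the circle $\mathbb R/\mathbb Z$. The circle records only the order of actions, all of which happen at one instant of real time.

A *stream* is a subset $\sigma$ of the circle with $|\sigma|\in X$. Its *gaps* are the open arcs that make up its complement. A *support* of $\sigma$ consists of a rule $(u,o)$ over $X$ and a stream $\tau_i$ for each input $i$ occurring in $u$, such that:

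- $\sigma$ and the $\tau_i$ are pairwise disjoint;
- reading the points of $\sigma$ as $o$ and those of $\tau_i$ as $i$, the circle spells a cyclic shift of $u$ with its other outputs deleted.

We want a finite family of streams in which every member has a support. The difficulty is that repeatedly choosing supports may crowd the points ever closer together. The sets $G_t$ tell us how to avoid this.

Call a stream $\sigma$ *$(t,\epsilon)$-spread* if there is a proper closed arc $J$ with endpoints in $\sigma$, possibly a single point, such that $(|\sigma|,|\sigma\cap J|)\in G_t$ and every gap of $\sigma$ outside $J$ has length at least $\epsilon$.

**Lemma 5.** *Let $1\le t\le d$. Every $(t,\epsilon)$-spread stream has a support whose streams are $(t-1,\epsilon/L)$-spread.*

*Proof.* Let $n=|\sigma|$ and $m=|\sigma\cap J|$. Take the fixed $t$-witness $(u,o),w$ for $(n,m)$, and delete the outputs other than $o$. Since $m\le n$, the window $w$ is a prefix of a cyclic shift of $u$.

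Lay this shift around the circle so that the letters $o$ fall on $\sigma$ and $w$ spans $J$. Space the inputs evenly within each gap of $\sigma$, and let $\tau_i$ be the set of positions of $i$. This is a support. Outside $J$, the positions of all letters cut the circle into arcs of length at least $\epsilon/L$.

Let $J_i$ be the smallest subarc of $J$ containing $\tau_i\cap J$. If that set is empty, let $J_i$ be any one point of $\tau_i$. The pair $(|\tau_i|,|\tau_i\cap J_i|)$ is either $(|u|_i,|w|_i)$ or $(|u|_i,1)$, so it lies in $G_{t-1}$.

A gap of $\tau_i$ that is contained in $J$ is contained in $J_i$. Hence every gap of $\tau_i$ outside $J_i$ meets the complement of $J$. It therefore contains one of the arcs of length at least $\epsilon/L$. ∎

**Lemma 6.** *There is a finite nonempty family $\mathcal F$ of streams in which every member has a support made of members of $\mathcal F$.*

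*Proof.* Put $\epsilon=1/\max X$ and $\delta=\epsilon/L^d$. Let $K$ be the set of streams all of whose gaps have length at least $\delta$. It is nonempty. It is also compact in the Hausdorff distance, because its members of size $n$ are the image of a closed subset of the $n$-torus.

Every stream is $(d,\epsilon)$-spread: take for $J$ the complement of a longest gap and use Lemma 4. Every $(0,\delta)$-spread stream lies in $K$, because its arc $J$ is a single point. By Lemma 5, every stream $\sigma$ is therefore the root of a finite tree $T_\sigma$ of streams with two properties:

- each node at depth less than $d$ is supported by its children;
- each node at depth $d$ lies in $K$.

Being a support depends only on the cyclic order of finitely many distinct points. So the children of the root of $T_\sigma$ support every stream of size $|\sigma|$ sufficiently close to $\sigma$. For $\sigma\in K$, they thus support all streams in a neighborhood $U_\sigma$ of $\sigma$ in $K$.

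Choose finitely many of the sets $U_\sigma$ that cover $K$, and let $\mathcal F$ consist of all nodes of the corresponding trees. A node at depth less than $d$ is supported by its children. A node at depth $d$ lies in a chosen $U_\sigma$, and is supported by the children of the root of $T_\sigma$. ∎

*Proof of Theorem 4.* ($\Leftarrow$) Suppose that the library is not strongly safe. By Lemma 1, some network has a cycle $z$ of outputs at a tuple of reachable states. Let $X$ be the set of numbers $|z|_a$ for the actions $a$ occurring in $z$, and let $\mu$ be a certificate for $X$.

Since $\mu$ takes a finite value, there is a shortest factor $w$ of $z^\omega$ that contains some action $a$ at least $\mu(|z|_a)$ times. It is an $(a,\mu(|z|_a))$-window. The action $a$ is an output of some copy, and projecting $z$ on that copy gives a rule over $X$. So $w$ contains an action $i\ne a$ at least $\mu(|z|_i)$ times. Deleting the first letter of $w$ contradicts minimality.

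($\Rightarrow$) Suppose that $X$ has no certificate, and take $\mathcal F$ from Lemma 6. Introduce an action $a_\sigma$ for each $\sigma\in\mathcal F$, and mark it at the points of $\sigma$.

For each $\sigma\in\mathcal F$, fix a support $(u,o),(\tau_i)$ within $\mathcal F$, and take a copy of the automaton that has the loop $u$. Rename $o$ to $a_\sigma$, rename each input $i$ occurring in $u$ to $a_{\tau_i}$, and give all other actions fresh names. This renaming is injective because the streams of a support are nonempty and disjoint. Distinct copies have disjoint outputs, so they form a network. Mark the remaining outputs of each copy on the circle so that its actions spell a cyclic shift of its whole loop.

Cut the circle at an unmarked point and read off all marks to obtain a word $z$. Marks at the same point may be read in any order, since no copy has two of them in its alphabet. The projection of $z$ on each copy is a cyclic shift of its loop, and hence a cycle at some reachable state of that copy. At the tuple of these states, $z$ is a cycle of the network. Every letter of $z$ is an output of some copy, so the network stops time. ∎

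For components with a single input, the theorem reduces strong safety to arithmetic. If $i$ is that input and it occurs in $u$, call $|u|_o/|u|_i$ the *gain* of the rule $(u,o)$.

**Corollary 1.** *Suppose that every member of $\mathcal L$ has at most one input. Then $\mathcal L$ is strongly safe iff every rule contains an input and no nonempty product of gains, with repetitions allowed, equals $1$.*

*Proof.* A rule without an input stops time by itself, so assume that there is none.

Suppose that a network has a cycle $z$ of outputs at a tuple of reachable states. Start from an action of $z$ and repeatedly pass to the input of the copy that produces it. This closes a ring, and the gains along the ring multiply to $1$.

Conversely, suppose that the gains of rules $(u_1,o_1),\dots,(u_r,o_r)$ multiply to $1$. After taking powers, $u_j$ contains its output $n_{j-1}$ times and its input $n_j$ times, where $n_r=n_0$. Let $\mu$ be a certificate for $\{n_1,\dots,n_r\}$, and suppose that $m=\mu(n_{j-1})$ is finite. Averaged over their $n_{j-1}$ starting points, the $(o_j,m)$-windows of $u_j$ contain $(m-1)n_j/n_{j-1}$ inputs. Hence
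$$\mu(n_j)/n_j<\mu(n_{j-1})/n_{j-1}.$$
Going around the ring from a finite value gives a contradiction. So there is no certificate, and Theorem 4 applies. ∎

## 6 Dividers

**Definition 7.** For integers $0<a<b$, the *divider* $D(a,b)$ has one input, one output, and locations $0,\dots,2ab$. It starts in location $ab$. The input leads from $s$ to $\min(s+a,2ab)$. For $s\ge b$, the output leads from $s$ to $s-b$, and $s$ has the invariant $x\le0$. Every edge resets the clock $x$.

The Department of Section 2 is $D(2,3)$. We use two properties of dividers.

- **(D1)** In every loop that contains the output, the input occurs more often than the output. Indeed, each output costs $b$ and each input yields at most $a<b$.
- **(D2)** Every word with $b$ inputs and $a$ outputs is a cycle at the initial state. Along such a word the location is at least $ab-(a-1)b=b$ before each output, and no credit is lost at the upper bound $2ab$.

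**Definition 8.** Let $(u,o)$ be a rule, and call $p=|u|_o$ its *period*. The rule is *critical* if no input occurs more than $p$ times in $u$. For $k\ge0$, it is *$k$-guarded* if every $(o,k+1)$-window of $u$ contains at least $k+1$ occurrences of some input $i$ with $|u|_i=p$.

Extending a window by one full turn of $u$ adds $p$ occurrences of $o$ and of each such input. So being $k$-guarded depends only on $k$ modulo $p$. No rule is $0$-guarded. Replacing $u$ by a power changes neither criticality nor guardedness.

A *profinite integer* is a sequence $\kappa=(\kappa_n)_{n\ge1}$ with $\kappa_n\in\mathbb Z/n$, such that $\kappa_{n'}$ reduces to $\kappa_n$ whenever $n$ divides $n'$. Every integer gives one, and there are continuum many.

**Definition 9.** The library $\mathcal K_\kappa$ consists of the implementation automata in which, for every $p$, each critical rule of period $p$ is $\kappa_p$-guarded.

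Thus $\mathcal K_0$ consists of the automata without critical rules. This is the small-gain condition. By (D1) it contains the dividers, and it is contained in every $\mathcal K_\kappa$.

**Theorem 5.** *A library that contains all dividers is strongly safe iff it is contained in $\mathcal K_\kappa$ for some profinite integer $\kappa$. The maximal such libraries are exactly the $\mathcal K_\kappa$ with $\kappa\neq0$, and these are pairwise distinct.*

For a library $\mathcal L$ and $n\ge1$, let $B_n$ be the set of $k\in\mathbb Z/n$ such that every critical rule of $\mathcal L$ whose period divides $n$ is $k$-guarded.

**Lemma 7.** *If $\mathcal L$ contains all dividers and some $B_n$ is empty, then $\mathcal L$ is not strongly safe.*

*Proof.* For each $k\in\mathbb Z/n$, choose a member $P_k$ and a critical rule $(u_k,o_k)$ of $P_k$, with period dividing $n$, that is not $k$-guarded. After taking powers, all periods equal $n$.

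Call an input $i$ of $P_k$ *slow* if $0<|u_k|_i<n$. Let $F_k$ be the follower $F(\varepsilon,u_k)$ over the alphabet of $P_k$, with the slow inputs declared to be outputs.

In the library of all $F_k$, each $(u_k,o_k)$ is a rule over $\{n\}$. A certificate with $\mu(n)=m$ would make the rule with $k\equiv m-1\pmod n$ a $k$-guarded one. So there is no certificate for $\{n\}$. By Theorem 4 and Lemma 1, some network of copies of the $F_k$ has a cycle $z$ of outputs.

Discard the copies that produce no letter of $z$. On each remaining copy of $F_k$, the word $z$ projects to a power of a cyclic shift of $u_k$. Replace that copy, keeping its action names, by the following components:

- a copy of $P_k$, in a reachable state at which this shift is a cycle;
- for each slow input $i$, a divider $D(|u_k|_i,n)$ in its initial state, with input $o_k$ and output $i$.

Together they have the same inputs and outputs as the follower. By (D2), they admit the same projection of $z$ as a cycle. So $z$ is a cycle of outputs of a network over $\mathcal L$. ∎

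*Proof of Theorem 5.* We first show that $\mathcal K_\kappa$ is strongly safe. Given $X$, let $n=\max X$ and choose $k\in\{1,\dots,n\}$ congruent to $\kappa_n$. Put $\mu(n)=k+1$, and $\mu=\infty$ elsewhere. Every rule over $X$ of period $n$ is critical, and hence $k$-guarded. So $\mu$ is a certificate, and Theorem 4 applies.

Now let $\mathcal L$ be strongly safe and contain all dividers. By Lemma 7, all $B_n$ are nonempty. If $n$ divides $n'$, then reduction modulo $n$ maps $B_{n'}$ into $B_n$. König's lemma gives compatible elements of $B_{1!},B_{2!},\dots$. They determine a profinite integer $\kappa$ with $\kappa_n\in B_n$ for all $n$. Thus $\mathcal L\subseteq\mathcal K_\kappa$.

Finally, let $\kappa\ne0$ and $\kappa'\ne\kappa$. Choose $p$ with $\kappa_p\ne0$ and $\kappa_p\neq\kappa'_p$. Let $u$ be the word of Lemma 3 for $k=\kappa_p$ and $k'=\kappa'_p$. Every rule of $F(\varepsilon,u)$ is critical, has a period divisible by $p$, and is $j$-guarded for all $j\equiv k\pmod p$. The rule $(u,o)$ is not $k'$-guarded. So $F(\varepsilon,u)\in\mathcal K_\kappa\setminus\mathcal K_{\kappa'}$.

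Hence no $\mathcal K_\kappa$ with $\kappa\ne0$ is contained in another, and $\mathcal K_0$ is strictly contained in all the others. This proves the second claim. ∎

**Theorem 6.** *Given finitely many implementation automata, it is decidable whether the library consisting of them and all dividers is strongly safe.*

*Proof.* By Lemma 7 and the proof of Theorem 5, the library fails to be strongly safe iff some $B_n$ is empty. For $0\le k<n$, let $\mathit{Bad}(n,k)$ say that some critical rule of period $n$ is not $k$-guarded. Since loops are closed under powers, we have to decide
$$\exists n\ge1\;\;\forall k<n:\ \mathit{Bad}(n,k).\tag{2}$$

Dividers have no critical rules. So $\mathit{Bad}(n,k)$ holds iff one of the given automata has an output $o$ and a loop $ww'$ such that:

- $w$ begins and ends with $o$;
- $|w|_o=k+1$ and $|ww'|_o=n$;
- every input $i$ satisfies either $|ww'|_i<n$, or both $|ww'|_i=n$ and $|w|_i\le k$.

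Write $w'$ in a second copy of the alphabet. By Lemma 2, the loops $ww'$ that satisfy the first item then form an effectively regular language. By Parikh's theorem [14], the vectors of letter counts of its words form an effectively semilinear set. The other two items are linear conditions on these counts. Hence (2) is a sentence of Presburger arithmetic, which is decidable. ∎

## 7 Concluding Remarks

Time divergence of networks of implementation automata can be guaranteed one component at a time, by decidable conditions that admit instantaneous responses and cannot be weakened. There is no weakest such condition, so a library has to commit to one. For strong safety, frequency-dependent windows account for every library.

Three questions remain. We do not know whether strong safety of a finite library is decidable without the dividers, since Theorem 4 quantifies over all sets $X$. We have not characterized safety from initial states only. Finally, our results concern automata. General timed transition systems can schedule outputs at accumulating instants, and Lemma 1 fails for them.

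## Appendix A Proofs

### A.1 Omitted proofs of Section 3

*Proof of Lemma 1.* Repeating a reachable cycle of outputs gives a Zeno run with finitely many inputs.

Conversely, take such a run. Measure time from a point after its last input, and let $v$ be the clock valuation at that point. Let $T$ be the set of times $t\ge0$ for which $v(x)+t$ is an integer for some clock $x$. This set is closed under adding natural numbers, and it has finitely many points in each bounded interval.

When a copy produces an output, it cannot delay, by output urgency. So one of its clocks has an integer value, for otherwise its invariant would stay true for a short while. Either this clock has not been reset since time $0$, or it was last reset during an earlier output. By induction, every output occurs at a time in $T$.

As the run has finite duration, from some point on no time passes. From then on each clock keeps its value or becomes zero, so only finitely many states occur. One of them repeats, which gives a cycle of outputs. ∎

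*Proof of Lemma 2.* We use the region graph of Alur and Dill [3]. States in the same region enable the same edges, and a region is reachable iff it contains a reachable state. A loop therefore gives a closed path of action edges.

Conversely, follow such a path from a reachable state in its first region. The region determines which clocks are zero, and along action edges this set can only grow. On a closed path it is thus constant. So no reset changes the valuation, and the path returns to the state from which it started. ∎

### A.2 Omitted proof of Section 4

*Proof of Theorem 2.* By Lemma 2, the condition fails iff there are a reachable region $R$, an output $o$, and a path of action edges from $R$ such that:

- the path begins and ends with $o$, and contains $o$ exactly $m$ times;
- it contains every input fewer than $m$ times;
- its last region leads back to $R$ by action edges.

These paths can be guessed one edge at a time. We store two regions and one binary counter, bounded by $m$, for each action. Savitch's theorem gives membership in PSPACE.

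For hardness we reduce from location reachability in timed automata without invariants, which is PSPACE-hard [3]. Label each edge with its own input. Add a fresh clock $x$, and a location with invariant $x\le0$ that loops on all inputs and on one output. Connect the target location to it by a fresh input that resets $x$. Send all missing inputs to a sink without outputs.

The result is an implementation automaton. If the target is reachable, it has a loop consisting of one output. Otherwise none of its loops contains an output. So it satisfies the $m$-window condition iff the target is unreachable. ∎
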